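# PASS/FAIL ALGORITHMS FOR CONVEX SEMI-INFINITE PROGRAMMING: CUBIC COMPLEXITY UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Randomized algorithms, semi-infinite programming, stochastic approximation, membership oracles, complexity lower bounds.

## Abstract

A linear cost is to be minimized subject to infinitely many closed convex constraints in the unit ball of $R^p$, all of which hold on a known ball of radius $r$. The constraints are available only through pass/fail tests. Each test draws a new random constraint, which is never seen, and reports whether a chosen point satisfies it. The goal is a point whose cost exceeds the optimum by at most $\eta$ and which fails a test with probability at most $\varepsilon$. We give a stochastic approximation algorithm that needs $p^3/\varepsilon$ tests, times a power of $\log(2p/(\varepsilon\eta r))$, whatever the index set and the sampling law. We also prove that for large $p$, $r\le p^{-10}$, $\varepsilon\le1/8$ and $\eta\le1/10$, every algorithm needs at least a constant times $p^3/(\varepsilon\log p)$ tests. In this range, the complexity is therefore determined up to logarithmic factors.

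## 1 Introduction

In this paper we study how many Monte Carlo simulations are needed to solve a convex semi-infinite program. Tadić, Meyn and Tempo [17] replace the constraints of such a program by a single expectation, and treat it by stochastic approximation with one new random constraint per step. They suggest that this lowers the computational complexity, but their theorems are asymptotic and their algorithms need constraint gradients. Here a simulation returns one bit: the design passed or it failed. The random parameter is not observed and cannot be replayed. This is the situation in destructive testing, or when a controller is tried under disturbances that are not measured.

We show that, given an interior point, about $p^3/\varepsilon$ tests suffice to obtain a nearly optimal design with $p$ variables and failure probability at most $\varepsilon$ (Theorem 2). The accuracy in cost and the conditioning enter only through logarithms. The dimension of the index set does not enter. We also show that no algorithm improves on this by more than logarithmic factors, once the inner radius is allowed to be polynomially small in $p$ (Theorem 3).

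Two neighboring problems are well understood. If the sampled constraints are known in full, the scenario approach needs $O(p/\varepsilon)$ of them [3], [4], and sequential methods are available when subgradients can be computed [14], [15]. If there is a single deterministic convex constraint, optimization by membership queries takes polynomial time [7], and $p^2$ queries suffice up to logarithmic factors [12]. One might therefore expect the answer $p^2/\varepsilon$, from simulating each membership query by about $1/\varepsilon$ tests. However, the set of points that fail with probability at most $\varepsilon$ is not convex, and linear optimization over such sets is NP-hard in general (see [5]). Theorem 3 shows that a further factor of $p$ is unavoidable.

Other related models use different information. Lee and Valiant [11] minimize star-convex functions in polynomial time from function values. Real-valued observations of expectation constraints are used in [1], and accept/reject queries to stakeholders in [18]. For noisy values of a convex function, bounds cubic in the dimension follow from [6], and subcubic bounds are announced in [19]. We know of no published work that determines the complexity of the problem considered here.

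Several ingredients come from earlier work. Adapting a Gaussian distribution to pass/fail outcomes is an established heuristic [2], [9]. Our updates, and the tracking of a solution in the metric of the covariance, are modeled on the Newton-type bandit methods of [6], [10]. Gaussian smoothing of a logarithmically compressed function appears in [11], and accepting a point after a long run of passes is standard [14]. The use of a hidden subspace to force many independent queries near it is taken from [13]; a related construction for noisy convex optimization appears in [16]. The new steps are the representation in Theorem 1, the inequality (10), which replaces convexity in the analysis of the covariance update, and the information bound of Lemma 4.

Section 2 defines the problem. Section 3 gives a stochastic programming representation that can be evaluated by tests. The algorithm is analyzed in Section 4, and the lower bound is proved in Section 5.

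## 2 Semi-Infinite Programming Problems with Pass/Fail Tests

We write $\|\cdot\|$ for the Euclidean norm, $B_\rho$ for the closed ball of radius $\rho$ about the origin of $R^p$, and $t_+=\max\{t,0\}$. Logarithms are natural unless indicated. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

Let $g:R^p\times R^q\to R$ be Borel-measurable, let $\mu$ be a probability measure on $R^q$, and let $c\in R^p$ be a unit vector. Put

$$C_y=\{x\in B_1:g(x,y)\le0\},\qquad D=\bigcap_{y\in R^q}C_y .$$

The semi-infinite problem is

$$f_*=\min\{c^Tx:x\in D\}. \tag{1}$$

It is considered under the following assumptions:

**A1** *$C_y$ is closed and convex for every $y\in R^q$.*

**A2** *$B_r\subseteq D$ for a known $r\in(0,1]$.*

**Remark** *A1 holds if $g(\cdot,y)$ is lower semicontinuous and quasi-convex. Up to translation and scaling, A2 asks for a known ball inside a bounded feasible set, as is usual for membership oracles [7].*

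A *test* at $x$ draws $Y$ from $\mu$, independently of the past, and reports only whether $x\in C_Y$. It fails with probability

$$V(x)=\mu\{y:x\notin C_y\}.$$

In particular, $V=1$ outside $B_1$. An algorithm knows $p$, $c$, $r$ and the required accuracy, but not $g$. It may choose its test points adaptively and at random. Computations are in real arithmetic.

For $\varepsilon,\eta\in(0,1)$, a point $x$ is an *$(\varepsilon,\eta)$-solution* of (1) if

$$V(x)\le\varepsilon,\qquad c^Tx\le f_*+\eta .$$

Let $n_*(p,r,\varepsilon,\eta)$ be the least $n$ for which some algorithm, using at most $n$ tests, returns an $(\varepsilon,\eta)$-solution with probability at least $3/4$ on every problem satisfying A1 and A2.

## 3 A Stochastic Programming Representation

In [17], the constraints are represented by the function $\int h(g(x,y))\mu(dy)$, where $h$ is any continuous function that vanishes on $(-\infty,0]$ and is positive elsewhere. We replace $g$ by a function that depends only on the sets $C_y$, and take for $h$ a very small power.

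Let $\gamma_y(x)=\inf\{s>0:x/s\in C_y\}$ be the gauge of $C_y$. Under A1 and A2, it is convex and satisfies $\gamma_y(x)\le\|x\|/r$. For $s>0$, we have $\gamma_y(x)\le s$ if and only if $x/s\in C_y$, so the gauge is jointly measurable in $(x,y)$. For $L\ge1$, define

$$h(t)=\min\{1,(e^{-L}t_+)^{1/L}\},\qquad \psi(x)=\int h(\gamma_y(x)-1)\,\mu(dy). \tag{2}$$

**Theorem 1** *Let A1 and A2 hold.*

*(i) If $U$ is uniform on $[0,1]$, a test at $x/(1+e^LU^L)$ fails with probability $\psi(x)$.*

*(ii) $\psi(x)=0$ if and only if $V(x)=0$. Moreover, for all $\delta\ge e^{-L}$ and $x,x'\in R^p$,*

$$V\big(x/(1+\delta)\big)\le e^2\big(\psi(x+x')+\psi(x-x')\big).$$

*(iii) Let $z\in D$. Then $\psi$ is nondecreasing along every ray issuing from $z$. If $\|x\|\le re^L$, then also*

$$\psi(z+\lambda(x-z))\le\lambda^{1/L}\psi(x),\qquad\lambda\in[0,1]. \tag{3}$$

**Proof** The test in (i) fails exactly when $\gamma_Y(x)-1>e^LU^L$. Given $Y$, this has probability $h(\gamma_Y(x)-1)$.

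The first part of (ii) holds because $h(\gamma_y(x)-1)>0$ exactly when $x\notin C_y$. If $x/(1+\delta)\notin C_y$, then by convexity one of $\gamma_y(x\pm x')$ exceeds $1+\delta$. Since $h(\delta)\ge e^{-2}$, integration in $y$ gives the second part.

For $z\in D$ we have $\gamma_y(z)\le1$, and hence

$$\gamma_y(z+\lambda(x-z))-1\le\lambda(\gamma_y(x)-1).$$

The function $h$ is nondecreasing and satisfies $h(\lambda t)\le h(t)$ for all $t$, which gives the monotonicity. If $\|x\|\le re^L$, then $\gamma_y(x)\le e^L$. Since $h(\lambda t)=\lambda^{1/L}h(t)$ for $t\le e^L$, (3) follows. ■

**Remark** *At a point of $B_{re^L}$ where $\psi$ is differentiable, (3) gives $\nabla\psi(x)^T(x-z)\ge\psi(x)/L$. Thus $\psi$ is quasar-convex in the sense of [8] about every feasible point, although it need not be convex. This is a quantitative form of condition B3 of [17], which excludes infeasible stationary points.*

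## 4 An Algorithm for Pass/Fail Optimization

Let $\zeta\in(0,1)$ be the permitted probability of error, and let $C_0$ be a sufficiently large absolute constant. Put

$$L=\Big\lceil C_0\log\frac{2p}{\varepsilon\eta r\zeta}\Big\rceil,\qquad R=20pL^3,\qquad a=\frac1{20pL^2},\qquad b=\frac aR,$$

$$N=\lceil15L/\varepsilon\rceil,\qquad K=40000\,p^3L^7 .$$

The state of the algorithm is a vector $m\in R^p$ and a $p\times p$ matrix $A$ with positive determinant. It represents the Gaussian vector $m+A\xi$, where $\xi\sim N(0,I)$. There are two kinds of update. A *correction* along $\xi$ moves the distribution away from a failed trial and narrows it in that direction:

$$m'=m-aA\xi,\qquad A'=A\big(I+b(\xi\xi^T-I)\big)^{-1/2}. \tag{4}$$

A *cut* along a vector $e\ne0$ is defined, with $u=A^Te/\|A^Te\|$, by

$$m'=m-Au,\qquad A'=A\big(I+5R^{-1}uu^T\big)^{-1/2}. \tag{5}$$

Both take $O(p^2)$ operations, since $(I+\beta uu^T)^{-1/2}=I+((1+\beta)^{-1/2}-1)uu^T$ for a unit vector $u$.

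A *run* starts from $m=0$, $A=I$ and consists of $K$ iterations, each of which makes one update:

1. If some row of $A$, say row $i$, has norm greater than 1, cut along the coordinate vector $e=\pm e_i$, with the sign chosen so that $e^Tm\ge0$.

2. Otherwise, make up to $N$ tests at the points
$$\frac{m+A\xi}{1+e^LU^L}, \tag{6}$$
drawing new independent $\xi\sim N(0,I)$ and $U$ uniform on $[0,1]$ each time. At the first failure, make the correction along the corresponding $\xi$ and end the iteration. If all $N$ tests pass, *record* the point $m/(1+\eta/4)$ and then cut along $c$.

The algorithm makes $\lceil\log(2/\zeta)\rceil$ independent runs. It returns the recorded point of least cost, or the origin if there is none.

**Theorem 2** *Let A1 and A2 hold. With probability at least $1-\zeta$, the algorithm returns an $(\varepsilon,\eta)$-solution of (1). It makes at most*

$$C\,\frac{p^3}{\varepsilon}\,L^8\log\frac2\zeta$$

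*tests, of which at most $Cp^3L^7\log(2/\zeta)$ fail. It stores $O(p^2)$ numbers and uses $O(p^2)$ operations per test or update.*

The proof needs three lemmas. The constant $C_0$ is used only as follows: for any fixed $k$, taking $C_0$ large ensures that

$$L\ge k,\qquad \big(2pL/(\varepsilon\eta r\zeta)\big)^k\le e^{L/16}. \tag{7}$$

For $w\in R^p$ and a polynomial $S$ on $R^p$, let

$$(\mathcal AS)(\xi)=\big(\xi^T(\xi-w)-p\big)S(\xi)-\nabla S(\xi)^T(\xi-w).$$

**Lemma 1** *Let $\phi:R^p\to[0,1]$ be Borel-measurable and nondecreasing along every ray issuing from $w$. Then, for every polynomial $S$ and $\xi\sim N(0,I)$,*

$$E\big(\phi(\xi)\,1_{\{S(\xi)>0\}}\,\mathcal AS(\xi)\big)\ge0 .$$

**Proof** Let $\varphi$ be the standard Gaussian density, and use polar coordinates $\xi=w+\varrho\theta$. For fixed $\theta$, the function $G(\varrho)=\varrho^pS(\xi)_+\varphi(\xi)$ is nonnegative and locally Lipschitz, and it vanishes at infinity. For almost every $\varrho$,

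$$-G'(\varrho)=\varrho^{p-1}\varphi(\xi)\,1_{\{S(\xi)>0\}}\,\mathcal AS(\xi).$$

Each set $\{\phi>s\}$ meets the ray in a half-line or not at all. The integral of $-G'$ over a half-line starting at $\varrho_0$ is $G(\varrho_0)\ge0$. Integration over $s\in[0,1]$ and over $\theta$ completes the proof. ■

For a point $z\in D$, define

$$w=A^{-1}(z-m),\qquad \Phi=\|w\|^2+4R\log\det A,\qquad W=\frac{R}{2\sqrt L}.$$

The next two lemmas show that $\Phi$ decreases on average as long as $\|w\|\le W$.

**Lemma 2** *Let $z\in D$ and $\|w\|\le W$, and suppose that all rows of $A$ have norm at most 1. Consider one test (6), followed by the correction (4) if it fails. If $v$ is the probability of failure, then the expected change of $\Phi$ is at most*

$$-\frac{a}{2L}\,v+C\nu,\qquad\text{where }\ \nu=R^2e^{-L/16}.$$

**Proof** Let $\phi(\xi)=\psi(m+A\xi)$, and write $\langle P\rangle=E(\phi(\xi)P(\xi))$. By Theorem 1, $\phi(\xi)$ is the probability of failure given $\xi$, so $v=\langle1\rangle$. By the same theorem, $\phi$ is nondecreasing along rays from $w$. Put

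$$s=\|\xi\|^2,\qquad Q=s-p,\qquad t=w^T\xi,\qquad\omega=\langle Q-t\rangle .$$

Since $\mathcal A1=Q-t$, Lemma 1 gives $\omega\ge0$.

Let $\mathcal E=\{|t|\le R/2,\ |Q|\le L\sqrt p\}$. By the Gaussian and chi-square tail bounds, its complement has probability at most $2e^{-L/2}+2e^{-L/8}$. Hence, by the Cauchy–Schwarz inequality,

$$E\big(|P|1_{\mathcal E^c}\big)=O(\nu)\quad\text{whenever}\quad (EP^2)^{1/2}=O(R^2). \tag{8}$$

On $\mathcal E$ we have $s\le2Lp$. Since $A$ has operator norm at most $\sqrt p$, (7) shows that on $\mathcal E$

$$\|m+A\xi\|=\|z+A(\xi-w)\|\le1+\sqrt p\,\big(\sqrt{2Lp}+W\big)\le re^L .$$

*First-order inequality.* By Theorem 1(iii), for $0<\lambda<1$,

$$E\phi(\xi)-E\phi(w+\lambda(\xi-w))\ge(1-\lambda^{1/L})\langle1_{\mathcal E}\rangle .$$

The vector $w+\lambda(\xi-w)$ has density $\lambda^{-p}\varphi(w+(x-w)/\lambda)$. The derivative of this density at $\lambda=1$ is $(x^T(x-w)-p)\varphi(x)$. Dividing by $1-\lambda$ and letting $\lambda\uparrow1$, we obtain

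$$\omega\ge v/L-O(\nu). \tag{9}$$

*Second-order inequality.* Take $S=R+Q+t$. Then

$$(Q-t)S=R(Q-t)+Q^2-t^2,\qquad \nabla S^T(\xi-w)=2Q+2p-t-\|w\|^2,$$

and therefore

$$\mathcal AS=(R-1)(Q-t)-(t^2-\|w\|^2)+Q^2-Q-2p .$$

This polynomial has $L^2$ norm $O(R^2)$, and $S>0$ on $\mathcal E$. Lemma 1 and (8) give $\langle\mathcal AS\rangle\ge-O(\nu)$. As $Q+2p\ge0$ and $\omega\ge0$, it follows that

$$\langle t^2-\|w\|^2\rangle\le R\omega+\langle Q^2\rangle+O(\nu). \tag{10}$$

*Effect of a correction.* Let $\Gamma=I+b(\xi\xi^T-I)$. The correction replaces $w$ by $\Gamma^{1/2}(w+a\xi)$, so $\|w\|^2$ changes by

$$2at+a^2s+b(t^2-\|w\|^2)+2abt(s-1)+a^2bs(s-1).$$

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we have $\log\det\Gamma\ge bQ-b^2(s^2+p)$. Hence $4R\log\det A$ changes by at most $-2aQ+2ab(s^2+p)$. The total change of $\Phi$ is thus at most

$$-2a(Q-t)+b(t^2-\|w\|^2)+aP,$$

where

$$P=as+2bt(s-1)+abs(s-1)+2b(s^2+p).$$

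By (10) and $bR=a$, the expected change is at most

$$-a\omega+a\langle P+Q^2/R\rangle+O(\nu). \tag{11}$$

On $\mathcal E$,

$$P+\frac{Q^2}R\le\frac1{10L}+\frac1{10L}+14bL^2p^2+\frac1{20L}\le\frac1{2L}.$$

By (8), $\langle P+Q^2/R\rangle\le v/(2L)+O(\nu)$. The assertion follows from (9) and (11). ■

**Lemma 3** *If $\|w\|\le W$ and $u^Tw\le1$, the cut (5) decreases $\Phi$ by at least 1.*

**Proof** Let $\beta=5/R\le1/4$ and $\sigma=u^Tw+1\in[-W,2]$. The change of $\|w\|^2$ is $2\sigma-1+\beta\sigma^2$. This is convex in $\sigma$ and at most 4 at $\sigma=2$. It is negative at $\sigma=-W$, because $\beta W\le2$. The change of $4R\log\det A$ is $-2R\log(1+\beta)\le-5$. ■

**Proof of Theorem 2** Each iteration contains at most $N$ tests and at most one failure. This gives the stated counts.

*Recorded points are nearly feasible.* Suppose that $V(m/(1+\eta/4))>\varepsilon$. By Theorem 1(ii) and the symmetry of $\xi$, each test (6) fails with probability at least $\varepsilon/(2e^2)\ge\varepsilon/15$. So all $N$ tests pass with probability at most $e^{-L}$. There are at most $KL$ iterations in all. By (7), with probability at least $1-\zeta/2$ every recorded point satisfies $V\le\varepsilon$.

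*Some recorded point is nearly optimal.* Call a record *good* if it is made when $c^Tm\le f_*+\eta/2$. Since $f_*\ge-1$, the recorded point then has cost at most $f_*+\eta$. It suffices to prove that a single run makes no good record with probability at most $1/e$.

Let $x_*$ solve (1), and let

$$Z=(1-\eta/4)x_*+B_{\eta r/4}.$$

Then $Z\subseteq D$, and $c^Tz\le f_*+\eta/2$ for all $z\in Z$.

Divide the run into steps, each of which is a cut, or a test together with any correction or record that it causes. Let $T$ be the first time at which a good record has been made, or $\det A<e^{-pL}$, or $K$ updates have been made. For $z\in Z$, let $T_z$ be the minimum of $T$ and the first time at which $\|w\|>W$. Let $k_z$ be the number of updates up to $T_z$.

Lemma 3 applies to every cut up to $T_z$. Indeed, $u^Tw=e^T(z-m)/\|A^Te\|$. For a coordinate cut, the numerator is at most 1 and the denominator exceeds 1. For a cut along $c$, the numerator is negative, since the preceding record was not good. Lemma 2 applies to every test up to $T_z$. Initially $\Phi\le1$. Summing the conditional expected changes up to the bounded stopping time $T_z$, and using (7), we get

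$$E\Phi_{T_z}+\frac a{2L}Ek_z\le1+CKN\nu\le2. \tag{12}$$

A cut lowers $\log\det A$ by at most $5/(2R)$, and a correction lowers it by at most $b\|\xi\|^2/2$. Since $Ee^{\|\xi\|^2/4}=2^{p/2}$, the largest value of $\|\xi\|^2$ in a run has mean at most $4\log(KN)+2p\le4L+2p$. So the largest decrease of $\log\det A$ in one step has mean at most 1, and $E\log\det A_{T_z}\ge-pL-1$. With (12), this gives

$$E\|w_{T_z}\|^2+\frac a{2L}Ek_z\le2+4R(pL+1)\le5RpL .$$

As $W^2=5RpL^2$ and $10RpL^2/a=K/10$, Markov's inequality yields

$$\Pr(\|w_{T_z}\|>W)\le1/L,\qquad \Pr(k_z=K)\le1/10. \tag{13}$$

Now draw $z$ uniformly from $Z$, independently of the run. If no good record is made and neither event in (13) occurs, then $\det A_T<e^{-pL}$ and $z\in m_T+A_TB_W$. This ellipsoid does not depend on $z$. Comparing its volume with that of $Z$, we see that this case has probability at most

$$\big(4We^{-L}/(\eta r)\big)^p\le1/10 .$$

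Thus the run makes no good record with probability at most $1/L+1/5\le1/e$. ■

Under the two assumptions used in [17] for the representation of $D$, the algorithm also gives almost sure convergence to the exact solution set:

**B1** *$\mu$ gives positive mass to every nonempty open set.*

**B2** *$g(x,\cdot)$ is continuous for every $x$.*

**Corollary 1** *Let A1, A2, B1 and B2 hold. Apply the algorithm successively with $\varepsilon=\eta=\zeta=2^{-k}$, $k\ge1$, and let $X_n$ be the last output obtained within $n$ tests. With probability 1, the distance from $X_n$ to the solution set of (1) tends to zero, and for all sufficiently large $n$,*

$$V(X_n)+(c^TX_n-f_*)_+\le Cp^3\,\frac{\log^9n}{n}.$$

**Proof** By the Borel–Cantelli lemma, almost surely all but finitely many stages succeed. The first $k$ stages use $O(p^32^k(k+\log(2p/r))^9)$ tests, which gives the rate. The sets $C_y$ are closed, so $V$ is lower semicontinuous by Fatou's lemma. The sequence eventually lies in $B_1$, and every limit point $x$ satisfies $V(x)=0$ and $c^Tx\le f_*$. The set $\{y:g(x,y)>0\}$ is open and has measure zero, so it is empty, as in [17, Theorem 1]. Hence $x$ solves (1). ■

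## 5 A Lower Bound for All Pass/Fail Algorithms

**Theorem 3** *There are absolute constants $c_0>0$ and $p_0$ such that, for $p\ge p_0$, $r\le p^{-10}$, $\varepsilon\le1/8$ and $\eta\le1/10$,*

$$n_*(p,r,\varepsilon,\eta)\ge c_0\,\frac{p^3}{\varepsilon\log p}.$$

*The bound holds even if $q=1$ and each $C_y$ is the intersection of $B_1$ with $O(\log p)$ half-spaces.*

The idea is as follows. The optimum depends on a hidden vector, which affects the tests appreciably only at points lying in many hidden thin slabs. To learn this vector, an algorithm must find of the order of $p$ linearly independent points of that kind. This amounts to about $p^2$ bits of information on the slabs. A test does not say which slab was violated, and for this reason it yields only about $1/p$ bits.

The notation of this section is independent of that of Section 4, and $p$ is assumed large. Write $x=(t,v)\in R\times R^d$, where $d=p-1$, and let the cost be $-t$. Put

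$$M=\lfloor d/2\rfloor,\qquad \ell=\lceil4\log_2p\rceil,\qquad\rho=p^{-9},\qquad\tau=p^{-4}.$$

The problem is determined by independent standard Gaussian vectors $u,a_1,\dots,a_M\in R^d$. *Slab $i$* is the set $\{v:|a_i^Tv|\le\rho\}$. With probability $3/4$, the random set $C_Y$ is $B_1$. Otherwise, it is the subset of $B_1$ given by

$$|a_{i_1}^Tv|\le\rho,\ \dots,\ |a_{i_\ell}^Tv|\le\rho,\qquad t-u^Tv/\sqrt d\le\Theta, \tag{14}$$

where $i_1,\dots,i_\ell$ are uniform on $\{1,\dots,M\}$ and $\Theta$ is uniform on $[0.1,0.2]$, all independent. These choices can be generated measurably from one real random variable $Y$.

Let $S(v)$ be the number of slabs that do not contain $v$, and let $H(x)=\Pr(\Theta\ge t-u^Tv/\sqrt d)$. For $x\in B_1$,

$$V(x)=F_x(S(v)),\qquad F_x(s)=\tfrac14\big(1-H(x)(1-s/M)^\ell\big). \tag{15}$$

In Lemmas 4 and 5, we fix a deterministic algorithm that makes $n\le p^3$ tests, at points $(t_k,v_k)\in B_1$, and returns $(\hat t,\hat v)\in B_1$.

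Call a sequence of vectors *$\tau$-independent* if each of them is at distance greater than $\tau$ from the span of the preceding ones. Going through the tests in order, *select* $v_k$ if $S(v_k)\le M/2$ and $v_k$ is at distance greater than $\tau$ from the span of the vectors already selected. Let $J$ be the number of selected vectors.

**Lemma 4** $EJ\le4n\ell/M^2+2$.

**Proof** Let $J_i$ be the greatest length of a $\tau$-independent subsequence of $v_1,\dots,v_n$ contained in slab $i$. Every selected vector lies in at least $M/2$ slabs, and subsequences inherit $\tau$-independence. Hence

$$JM/2\le\sum_{i=1}^MJ_i. \tag{16}$$

Let $\mathbb P$ be the joint law of $u,a_1,\dots,a_M$ and the answers. Put $\kappa=\ell/M$, and let $S_i(v)$ count the violated slabs other than slab $i$. Let $\mathbb Q_i$ be the joint law obtained when a test at $x$ fails with probability

$$F_x(S_i(v))+\kappa/M$$

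instead of (15). This probability is at most $1/2$.

Under $\mathbb Q_i$, the vector $a_i$ is independent of the test points. For a fixed $\tau$-independent sequence, each inner product with $a_i$ is, given the preceding ones, Gaussian with standard deviation greater than $\tau$. A union bound over subsequences gives

$$\mathbb Q_i(J_i\ge j)\le(n\rho/\tau)^j\le p^{-2j},$$

so $E_{\mathbb Q_i}p^{J_i}\le2$. The entropy inequality $E_{\mathbb P}X\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^X$ now yields

$$(\log p)\,EJ_i\le \mathrm{KL}(\mathbb P\|\mathbb Q_i)+\log2. \tag{17}$$

By the chain rule, $\sum_i\mathrm{KL}(\mathbb P\|\mathbb Q_i)$ is the $\mathbb P$-expectation of the sum, over all tests, of

$$\sum_{i=1}^M\mathrm{kl}(\alpha,\beta_i),\qquad\alpha=F(S),\quad\beta_i=F(S_i)+\kappa/M. \tag{18}$$

Here $\mathrm{kl}$ is the relative entropy of Bernoulli laws, and the test point is suppressed. On $[0,M]$, the function $F$ is nonnegative, nondecreasing and concave, with slope at most $\kappa$. With $\Delta_i=F(S)-F(S_i)$,

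$$\mathrm{kl}(\alpha,\beta_i)\le\frac{2(\alpha-\beta_i)^2}{\beta_i}\le\frac{2\Delta_i^2}{\beta_i}+\frac{2\kappa}M .$$

There are three cases.

- If slab $i$ is not violated, then $\Delta_i=0$.
- If it is violated and $S\ge2$, concavity gives $\Delta_i\le F(S-1)/(S-1)\le2\beta_i/S$. Since also $\Delta_i\le\kappa$, we have $2\Delta_i^2/\beta_i\le4\kappa/S$. There are $S$ such indices.
- Suppose that slab $i$ is the only violated slab. If $\alpha\le\beta_i$, then $\beta_i-\alpha\le\kappa/M$, and the term is at most $2\kappa/M$. Otherwise $\alpha-\beta_i\le\kappa$ and $\alpha/\beta_i\le M$, so that
$$\mathrm{kl}(\alpha,\beta_i)\le\mathrm{kl}(\alpha,\beta_i)+\mathrm{kl}(\beta_i,\alpha)=(\alpha-\beta_i)\log\frac{\alpha(1-\beta_i)}{\beta_i(1-\alpha)}\le\kappa\log(2M).$$

Thus (18) is at most $\kappa(6+\log(2M))\le2\kappa\log p$. Summing (17) over $i$ gives $\sum_iEJ_i\le2n\kappa+M$, and (16) completes the proof. ■

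**Lemma 5** $\Pr(u^T\hat v\ge\sqrt d/4)\le16(EJ+12)/d+11/p$.

**Proof** Generate the answers from independent uniform variables $U_k$, so that test $k$ fails when $U_k\le V(t_k,v_k)$. Consider a second experiment with the same algorithm, selection rule, Gaussian vectors and variables $U_k$, but with the following failure probabilities.

- If $S(v_k)>M/2$, the probability is $1/4$.
- Otherwise, it is given by (15) with $H(t_k,v_k)$ replaced by $H(t_k,\Pi_kv_k)$. Here $\Pi_k$ is the orthogonal projection onto the span of the vectors selected up to and including test $k$.

In the second case $\|v_k-\Pi_kv_k\|\le\tau$, and $H$ is a 10-Lipschitz function of $t-u^Tv/\sqrt d$. So, as long as the two experiments agree, their failure probabilities differ by at most $2^{-\ell}+10\tau\|u\|/\sqrt d$. Since $E\|u\|\le\sqrt d$, they disagree at some test with probability at most $11np^{-4}\le11/p$.

Let $J'$ be the number of selected vectors and $\hat v'$ the output in the second experiment. Since $J'\le d$, we have $EJ'\le EJ+11$.

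Condition on all the $a_i$ and $U_k$. Let $e_1,\dots,e_{J'}$ be obtained by orthonormalizing the selected vectors in order. The second experiment uses $u$ only through the numbers $u^Te_j$. The event $\{J'\ge j\}$ and the vector $e_j$ are determined by the first $j-1$ of these numbers. By induction, given the numbers used so far, the component of $u$ orthogonal to the corresponding vectors is standard Gaussian in that subspace. Therefore

$$E\sum_{j\le J'}(u^Te_j)^2=EJ'.$$

The output is determined by the same numbers, and $\|\hat v'\|\le1$. Hence

$$E(u^T\hat v')^2\le EJ'+1\le EJ+12 .$$

Markov's inequality and the bound on the probability of disagreement give the assertion. ■

**Proof of Theorem 3** Suppose that an algorithm finds an $(\varepsilon,\eta)$-solution with probability at least $3/4$, using $n_0$ tests.

We first reduce to $\varepsilon=1/8$. Given a problem, form a diluted problem whose random constraint is drawn from the given one with probability $8\varepsilon$, and equals $B_1$ otherwise. Dilution preserves $D$ and multiplies $V$ by $8\varepsilon$ on $B_1$. An $(\varepsilon,\eta)$-solution of the diluted problem is thus a $(1/8,\eta)$-solution of the given one. Simulating the algorithm on the diluted problem uses at most $8\varepsilon n_0$ tests of the given problem on average. Abandon the simulation if it needs more than $n=\lfloor32\varepsilon n_0\rfloor$ of them. By Markov's inequality, the resulting algorithm finds a $(1/8,1/10)$-solution with probability at least $1/2$.

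Apply this algorithm to the random problem (14). Let $u_0$ be the projection of $u$ onto the orthogonal complement of $a_1,\dots,a_M$, which has dimension at least $d/2$. With probability tending to 1 as $p\to\infty$,

$$\max_i\|a_i\|\le p,\qquad\|u\|\le p,\qquad\|u_0\|\ge\sqrt d/2 .$$

On this event, A1 and A2 hold. Moreover, the point $\big(\tfrac12,\tfrac45u_0/\|u_0\|\big)$ belongs to $D$, so $f_*\le-1/2$. A $(1/8,1/10)$-solution $(\hat t,\hat v)$ then has $\hat t\ge0.4$. By (15), it also has $H(\hat t,\hat v)\ge1/2$, that is, $\hat t-u^T\hat v/\sqrt d\le0.15$. Consequently, for large $p$,

$$\Pr(u^T\hat v\ge\sqrt d/4)\ge1/3. \tag{19}$$

Tests outside $B_1$ always fail, and outputs outside $B_1$ are never solutions, so we may assume that neither occurs. We may also fix the internal randomness of the algorithm so that (19) still holds.

Suppose that $n\le10^{-5}p^3/\log p$. For large $p$ we have $\ell\le7\log p$ and $M\ge p/3$, so Lemma 4 gives $EJ\le0.003p+2$. By Lemma 5, the probability in (19) is then less than $1/10$, a contradiction. Hence $32\varepsilon n_0>10^{-5}p^3/\log p$. ■

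Theorem 2 with $\zeta=1/4$ and Theorem 3 give the following conclusion.

**Corollary 2** *For $p\ge p_0$, $r\le p^{-10}$, $\varepsilon\le1/8$ and $\eta\le1/10$,*

$$\frac{c_0}{\log p}\cdot\frac{p^3}{\varepsilon}\ \le\ n_*(p,r,\varepsilon,\eta)\ \le\ C\log^8\!\Big(\frac{p}{\varepsilon\eta r}\Big)\cdot\frac{p^3}{\varepsilon}.$$

**Remark** *The constants and the powers of the logarithm have not been optimized. Theorem 3 does not cover well-rounded feasible sets, or problems in which each sampled constraint is a single half-space. Theorem 2 applies to both classes, but a smaller exponent may be possible for them.*
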